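# An exact capture criterion for the game of two cars with variable speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two cars move forward in the plane with minimum turning radii $r_p$ and $r_e$, and each may change its speed instantly within its own interval. For all values of the six parameters, we determine whether a pursuer using nonanticipative strategies can force point capture from every initial state. The ratio $M$ of the top speeds must exceed $1$. If the evader cannot stop and the pursuer can always drive exactly $M$ times as fast as the evader, the remaining condition is Cockayne's, $r_e/r_p\ge 1/M^2$. In every other case it is $r_e/r_p\ge 1$ for $M\le 1+\sqrt2$, and $r_e/r_p\ge 1-(1-(1+\sqrt2)/M)^2$ for larger $M$. When the criterion fails, a distant evader can keep a fixed positive clearance forever. We also give the criterion for two cars that can reverse at full speed.

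**Index Terms:** game of two cars, Dubins vehicle, game of kind, speed control, point capture

## I. Introduction

In the game of two cars, introduced by Isaacs [1], one vehicle with a minimum turning radius pursues another. The first question about this game is which pursuers can catch which evaders. Isaacs observed that a faster pursuer with a turning radius no larger than the evader's can simply follow the evader's track. Cockayne [2] found the exact answer for constant speeds $a$ and $b$. Point capture can be forced from every initial state if and only if
$$a>b\quad\text{and}\quad a^2/r_p\ge b^2/r_e. \tag{1}$$

Later work on capture conditions has mostly kept the speeds constant. A sufficient condition in three dimensions is given in [3], evasion from all initial states is studied in [4], and identical cars are treated in [5]. Condition (1) is related to reachable sets in [6], and point capture in linearized engagements is characterized in [7]. A stochastic game with a variable-speed pursuer and a constant-speed evader is computed in [8]. More recently, [9] obtains capture with aligned headings for a pursuer whose turning rate has no prescribed bound, and [10] treats a Dubins pursuer against a point-mass evader.

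Our starting point is the paper of Chaudhari and Chakraborty [11], in which both cars may slow down and stop. They assume $r_p<r_e$, cite [2] for capture, and propose a time-optimal law based on common tangents of the turning circles. They leave open the other configurations in which capture is possible. Under their assumption capture does hold, by Isaacs' argument. It turns out, however, that (1) is not the criterion for their model.

This paper makes three contributions.

1. We give the exact capture criterion for forward-moving cars with arbitrary speed intervals. Only two thresholds occur, Cockayne's and a much more demanding one. The second applies to the model of [11]. It also applies to a constant-speed pursuer as soon as the evader can vary its speed by any amount.
2. We show that the tangent law of [11] cannot be extended in their model to $r_p>r_e$, at any range.
3. We show that for two Reeds–Shepp cars [12] the criterion compares turning rates.

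The main pursuit strategy applies Isaacs' track following to two virtual cars, through a variant of parallel navigation. The main evasion strategy is a weave on geometrically shrinking scales, reminiscent of Fuller's chattering [13].

Sections II and III contain the formulation and preliminaries. The results are stated in Section IV and proved in Sections V–VIII, with one estimate deferred to the Appendix.

## II. Problem Formulation

Identify the plane with $\mathbb C$, and write $\cdot$ for the Euclidean inner product. The pursuer and evader have positions $P,E$ and headings $u=e^{i\theta_p}$, $w=e^{i\theta_e}$. They obey
$$\dot P=v_pu,\quad |\dot\theta_p|\le |v_p|/r_p,\qquad \dot E=v_ew,\quad |\dot\theta_e|\le |v_e|/r_e. \tag{2}$$
The inputs $(v_p,\dot\theta_p)$ and $(v_e,\dot\theta_e)$ are measurable, with
$$v_p\in[a_0,a],\qquad v_e\in[b_0,b],\qquad a,b>0.$$
Except in Theorem 10, $a_0,b_0\ge0$. Cockayne's model is $a_0=a$, $b_0=b$, and the model of [11] is $a_0=b_0=0$. Put $Z=E-P$ and $d=|Z|$. Capture means $d=0$, with no condition on the headings.

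**Definition 1.** A *pursuer strategy* is a nonanticipative map from evader inputs to pursuer inputs [14]: inputs that agree up to time $t$ receive responses that agree up to time $t$. A *switching strategy* of the evader uses a piecewise constant input, with finitely many switches in bounded time. Each switching time and each new value is determined by the trajectory up to that time.

**Definition 2.** *P wins* if, from every initial state, some pursuer strategy captures within a time that is bounded over all evader inputs. *E wins* if there are $D,\ell>0$ such that, from every initial state with $d\ge D$, some switching strategy keeps $d\ge\ell$ forever against all pursuer inputs.

A switching strategy can be played against a pursuer strategy one interval at a time. Hence P and E cannot both win.

**Problem 3 (main problem).** Determine the winner in terms of $a_0,a,b_0,b,r_p,r_e$.

The *min–max time* of a state is the infimum over pursuer strategies of the worst-case capture time. A *tail chase* is a state with $u=w=Z/d$. There the tangent law of [11] sends both cars straight ahead and predicts the time $d/(a-b)$.

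**Problem 4 (subsidiary problem).** In the model of [11], determine when this prediction is correct.

## III. Preliminaries

Put
$$M=a/b,\qquad k=r_e/r_p,\qquad s=1+\sqrt2 .$$
In the proofs we choose units with $b=r_e=1$. Then P has top speed $M$ and maximum curvature $k$. A *hard turn* of E has $v_e=1$ and $|\dot\theta_e|=1$. Let $\alpha$ and $\beta$ be the signed angles from $Z$ to $u$ and to $w$, so that
$$\dot d=v_e\cos\beta-v_p\cos\alpha .$$

**Definition 5.** The speed intervals are *matched* if $b_0>0$ and $a_0\le Mb_0$. Otherwise they are *unmatched*.

Thus matched means that E cannot stop and that $v_p=Mv_e$ is always admissible.

For forward-moving cars the input sets are compact and convex, and (2) is linear in the inputs. Trajectories with bounded initial data are therefore compact under uniform convergence on bounded intervals [15]. We refer to this as *compactness*.

If $M\le1$, then E wins. It turns to the direction of $Z(0)$ within time $\pi$ and then drives straight at top speed. The component of $Z$ in that direction stays at least $d(0)-2\pi$.

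## IV. Main Results

For $M>1$ define
$$k_*(M)=\begin{cases}1,&1<M\le s,\\ 1-\left(1-s/M\right)^2,&M\ge s.\end{cases}$$

**Theorem 6.** Let the speed intervals be unmatched. If $M>1$ and $k\ge k_*(M)$, then P wins, using only its top speed. Otherwise E wins. If $M>1$ and $k<k_*(M)$, then E avoids capture forever from every state with $d>0$.

*Proof.* See Sections V and VI. ∎

**Theorem 7.** Let the speed intervals be matched. If $M>1$ and $k\ge1/M^2$, then P wins. Otherwise E wins, using only its top speed.

*Proof.* See Section VII. ∎

These two theorems solve Problem 3, including the boundary cases. The constant-speed case of Theorem 7 is due to Cockayne, and the capture half reduces to it by a change of time. The evasion half shows that extra freedom to slow down does not lower the pursuer's threshold. Since a winning evader keeps a positive clearance, a failing pursuer also fails for every sufficiently small capture radius.

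**Example 8.** For $M=2$, condition (1) allows $r_p\le4r_e$. If the pursuer's speed is constant and the evader can slow down by one percent, capture requires $r_p\le r_e$. For $M=10$ the largest admissible radius falls from $100r_e$ to about $2.36r_e$. The same reduced bounds hold when both cars can stop.

**Theorem 9.** Let the speed intervals be unmatched and $M>1$. For a tail chase at any distance $d>0$, the min–max time equals $d/(a-b)$ if $r_p\le r_e$. It is strictly larger, possibly infinite, if $r_p>r_e$.

**Theorem 10.** Let the speed intervals in (2) be $[-a,a]$ and $[-b,b]$. Then P wins if and only if $a>b$ and $a/r_p>b/r_e$.

*Proofs.* See Section VIII. ∎

## V. Proof of Theorem 6: Capture

Let $M>1$ and $k\ge k_*(M)$, and let P drive at speed $M$. Put
$$\epsilon=\min\Big\{1,\frac{\sqrt2}{M-1}\Big\},\quad \kappa=1-\epsilon,\quad m=\epsilon M,\quad c=\frac{\kappa}{m}<1,\quad \Omega=(1+c)(m+\kappa)+c .$$
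If $M\le s$, then $\kappa=0$ and $\Omega=M$. If $M\ge s$, then
$$m=\sqrt2+\epsilon,\qquad m+\kappa=s,\qquad \Omega=\frac{4+2\sqrt2-\epsilon}{m}=2s-\frac{s^2}{M}. \tag{3}$$
In both cases $\Omega=Mk_*(M)$, so P may turn at any rate up to $\Omega$.

Define a *virtual evader* $F$, with arbitrary initial position, and a *virtual pursuer* $G$ by
$$\dot F=(\kappa+\epsilon v_e)w,\qquad G=F-\epsilon Z .$$
Capture is the event $G=F$. The speed of $F$ lies in $[v_e,1]$, so its path has curvature at most $1$. The evader's speed cancels from the motion of $G$:
$$\dot G=mu+\kappa w=:\sigma h,\qquad h=e^{i\theta_g},\quad \sigma>0 .$$
With $\delta=\theta_e-\theta_g$, this relation is equivalent to
$$\theta_p=\theta_g-\arcsin(c\sin\delta),\qquad \sigma=\sigma(\delta):=\kappa\cos\delta+\sqrt{m^2-\kappa^2\sin^2\delta}. \tag{4}$$
A *trail* is a path of curvature at most $1$ that leaves $G$ with heading $h$ and arrives at $F$ with heading $w$.

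**Lemma 11.** Suppose there is a trail of length at most $g_0$, and $\sigma(\delta)>1$ for all $|\delta|\le g_0$. Then P can capture in bounded time.

*Proof.* Extend the trail by the path of $F$ as it is laid. Let $\Theta(x)$ be its heading at arclength $x$, a $1$-Lipschitz function. Solve
$$\dot x=\sigma(\theta_e(t)-\Theta(x)),\qquad x(0)=0,$$
put $\theta_g=\Theta(x)$, and steer by (4). This rule is nonanticipative and keeps $G$ on the trail. The function $\arcsin(c\sin\delta)$ is $c$-Lipschitz and $|\dot\theta_g|\le\sigma\le m+\kappa$. Hence
$$|\dot\theta_p|\le(1+c)|\dot\theta_g|+c|\dot\theta_e|\le\Omega ,$$
and the rule is admissible.

The remaining length $g$ of the trail satisfies $\dot g\le1-\sigma(\delta)$, and the angle between $h$ and $w$ is at most $g$. So $g$ decreases at a uniform positive rate until $G=F$. ∎

**Lemma 12.** If $M\ge s^2$, then from every initial state P can force, in bounded time, a state with a trail of length at most
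$$g_0=1.554+2.67\epsilon+0.35\epsilon^2 .$$

*Proof.* See the Appendix. ∎

**Proof of capture.** If $M<s^2$, then $\sigma\ge m-\kappa>1$ for all $\delta$. Any two configurations are joined by a path of curvature at most $1$ [16], so Lemma 11 applies at once.

Let $M\ge s^2$. We have $\sigma>1$ exactly when $|h-\kappa w|<m$. By (3) and $s^2-1=2s$, this is the condition $\cos\delta>-s\epsilon/\kappa$. It holds whenever $|\delta|<\pi/2+s\epsilon/\kappa$. Since $s\epsilon/\kappa\ge2.41(\epsilon+\epsilon^2)$,
$$\frac\pi2+\frac{s\epsilon}{\kappa}-g_0\ \ge\ 0.016-0.26\epsilon+2.06\epsilon^2>0 ,$$
where the last quadratic has negative discriminant. Lemmas 12 and 11 give capture. ∎

## VI. Proof of Theorem 6: Evasion

The evader uses its throttle to exclude capture at a crossing angle. It uses its steering to exclude *tangential* capture, meaning capture with $u=\pm w$.

### A. Only tangential capture can be forced

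This subsection assumes only unmatched intervals, $M>1$ and $k<1$. Let $\gamma_0=b_0/a_0$ if $b_0>0$, and $\gamma_0=0$ if $b_0=0$. Then $\gamma_0M<1$. Put $\mu=1-\gamma_0$, $L=9/\mu^2$, and
$$\mathcal C=\{xu-yw:\ x\ge0,\ 0\le y\le\gamma_0x\}.$$
Points of this cone satisfy $|xu-yw|\ge\mu x$, so $\operatorname{dist}(Z,\mathcal C)$ is continuous in the state. A state with $d>0$ is *safe* if $\operatorname{dist}(Z,\mathcal C)\ge Ld^2$, and *exposed* if $\operatorname{dist}(Z,\mathcal C)\le Ld^2$. A *slow run* is straight motion of E at speed $b_0$.

**Lemma 13.** Let E start a slow run from a safe state with $d=d_0\le\mu^2/4$. Then $d\ge d_0^2$ while P has travelled a distance at most $\mu$. When P has travelled $\mu$, we have $d\ge\mu^2/4$.

*Proof.* When P has travelled $x$, E has travelled some $y\le\gamma_0x$. The vector $Z$ is then within $x^2/2$ of $Z(0)-(xu(0)-yw(0))$. If $x\le4d_0/\mu$, this gives $d\ge Ld_0^2-x^2/2\ge d_0^2$. If $4d_0/\mu\le x\le\mu$, it gives
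$$d\ge\mu x-d_0-x^2/2\ge\mu x/2-d_0\ge d_0 .$$
Taking $x=\mu$ proves the last claim. ∎

**Lemma 14.**

(a) For every $\zeta>0$ there is $\zeta'\in(0,\zeta]$ such that each exposed state with $d\le\zeta'$ and $|w\mp u|\le\zeta'$ satisfies
$$0<d\le\zeta,\qquad \cos\alpha\ge1-\zeta,\qquad \pm\cos\beta\ge1-\zeta. \tag{5}$$

(b) If $v_e=1$ and the state is exposed until capture, then the capture is tangential.

*Proof.* (a) Write $Z=xu-yw+R$ with $xu-yw\in\mathcal C$ and $|R|\le Ld^2$. Then $x,y=O(d)$. Hence $Z=(x\mp y)u+O(\zeta'd)$ with $x\mp y\ge0$. So $Z/d$ is within $O(\zeta')$ of both $u$ and $\pm w$.

(b) Suppose $u$ and $w$ are linearly independent at capture. At a short time $t$ before capture, $Z=xu-tw+O(t^2)$ with $0\le x\le Mt$. The linear functional $xu-yw\mapsto y-\gamma_0x$ has bounded norm and is nonpositive on $\mathcal C$. Its value at $Z$ is at least $(1-\gamma_0M)t-O(t^2)$. This contradicts $\operatorname{dist}(Z,\mathcal C)\le Ld^2=O(t^2)$. ∎

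We call (5) with the upper sign a *rear approach*, and with the lower sign a *frontal approach*.

### B. The weave

Now let $k<k_*=k_*(M)$, and put $\gamma=1/\max(M,s)$. Then $\gamma v_p\le1$ and $k_*=1-(1-s\gamma)^2$.

During a hard turn about the centre $O$, define
$$Q=\tfrac12\big(|P-O|^2-1\big),\qquad H=\frac{Q}{d^2},\qquad J=-\frac{(P-O)\cdot u}{d}.$$
Primes denote derivatives with respect to the pursuer's arclength. While $d\le\zeta$,
$$Q'=-Jd,\qquad |Q''-1|\le k+\zeta,\qquad d\,\dot H=-v_pJ-2H\dot d. \tag{6}$$
Switching to the opposite hard turn replaces $O$ by $2E-O$, and hence
$$H\mapsto1-H,\qquad J\mapsto2\cos\alpha-J. \tag{7}$$
Call a value of $H$ *decisive* if
$$H\le\frac{1-k}{4}\ \ \text{(rear approach)},\qquad H\ge\frac{1+k}{2(1+\gamma)}\ \ \text{(frontal approach)} .$$

**Lemma 15.** Let $\zeta$ be small. Suppose $H$ is decisive at some instant, E holds its hard turn from then on, and (5) holds until capture. Then the capture is not tangential.

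*Proof.* At a tangential capture $Q=Q'=0$. Let $x$ be the distance P travels from the given instant to capture. By (6), at that instant $|Q-x^2/2|\le(k+\zeta)x^2/2$.

In a rear approach $\dot d\ge-v_p$, so $x\ge d$ and $H\ge(1-k-\zeta)/2$. In a frontal approach $-\dot d\ge(1-\zeta)(1+\gamma)v_p$, so
$$H\le\frac{1+k+\zeta}{2(1-\zeta)^2(1+\gamma)^2}.$$
For small $\zeta$, neither value is decisive. ∎

**Lemma 16.** For all small $\zeta$ there are $N$ and $c_0>0$ with the following property. For each type of approach, E has a rule made of hard turns such that, for as long as (5) has held:

- E switches at most $N$ times;
- $d\ge c_0\,d(0)$ up to the instant, if there is one, at which E *commits*;
- at that instant $H$ is decisive, and E does not switch afterwards.

*Proof.* Let $\lambda=\sqrt2-1=1/s$, so that $1-2\lambda=\lambda^2$ and $1-\lambda=\sqrt2\lambda$. With the upper sign for a rear approach, put
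$$\xi=\frac{1-\lambda}{1\mp\gamma}\le1,\qquad \Delta=\tfrac12(k_*-k)\xi^2>0 .$$
Then
$$1-2\xi+\tfrac12\xi^2=\tfrac12\xi^2\big((1\mp s\gamma)^2-1\big). \tag{8}$$
This equals $-k_*\xi^2/2$ for the upper sign, and exceeds $k_*\xi^2/2$ for the lower sign.

Choose $\eta>0$ small, and then $\zeta$ much smaller. The rule alternates between *waiting*, during which E holds its turn, and a *swing*, which begins with a switch. E commits as soon as $H$ is decisive during waiting, including the first instant of waiting. The subscript $0$ marks values just before a swing.

*Rear approach.* By (7), E can start with a turn for which $H\le1/2$. It waits while $J>2(1-\gamma)H+\eta$. During waiting $(1-k)/4<H\le1/2$, and (6) gives
$$d\,\dot H\le-\eta v_p-2H(1-\gamma v_p)+2H\zeta\le-\eta/2 .$$

When $J\le2(1-\gamma)H+\eta$, E switches and holds the new turn until P has travelled $\xi d_0$. Since $\dot d\ge((1-\zeta)\gamma-1)v_p$, we have $d\ge(\lambda-\zeta)d_0$ throughout the swing. At its end, (6)–(8) give
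$$\begin{aligned}\frac{Q}{d_0^2}&\le1-H_0-\big(2-2\zeta-2(1-\gamma)H_0-\eta\big)\xi+\tfrac12(1+k+\zeta)\xi^2\\&\le\lambda^2H_0-\Delta+\eta+3\zeta .\end{aligned}$$
For small $\eta$ and $\zeta$, the swing therefore ends with $H\le\max(0,H_0-\Delta)$.

*Frontal approach.* E starts with $H\ge1/2$ and waits while $J<2(1+\gamma)H-\eta$. During waiting $1/2\le H<1$, and
$$d\,\dot H\ge\eta v_p+2H(1-\gamma v_p)-2H(1+v_p)\zeta\ge\eta/2 .$$

When $J\ge2(1+\gamma)H-\eta$, E switches and holds the new turn until $d=\lambda d_0$. By then P has travelled $yd_0$ with $y\le\xi/(1-\zeta)\le1$. By (6) and (7), $Q/d_0^2\ge p(y)-\eta-\zeta$, where
$$p(y)=1-H_0-2\big(1-(1+\gamma)H_0\big)y+\tfrac12(1-k)y^2 .$$
As $H_0$ is not decisive, $-2\le dp/dy\le0$ on $[0,1]$. Using (8),
$$p(y)\ge p(\xi)-2\zeta\ge\lambda^2H_0+\Delta-2\zeta .$$
So the swing ends with $H\ge H_0+\Delta$.

In both cases each completed swing makes $H$ decisive or moves it at least $\Delta$ toward the decisive range. Waiting moves it in the same direction, and its initial distance from that range is less than $1/2$. Thus there are at most $N=\lceil1/(2\Delta)\rceil+1$ switches, and $\int dt/d\le1/\eta$ over all waiting periods together. Since $|\dot d|\le M+1$, we may take $c_0=(\lambda-\zeta)^Ne^{-(M+1)/\eta}$. ∎

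### C. Evasion for all time

Fix $\zeta$ as in Lemmas 15 and 16, and $\zeta'$ as in Lemma 14. Put $\tau=\zeta'/(4M+4)$, and let $0<2d_1\le\min(\zeta',\mu^2/4)$.

When $d=d_1$, E begins a *sprint*. If $|w\mp u|\le\zeta'/2$ for one of the signs, it uses the corresponding rule of Lemma 16. Otherwise it commits at once to a hard left turn. The sprint ends when the state is safe or $d=2d_1$. Until then the state is exposed.

In time $\tau$ the quantities $|w\pm u|$ change by at most $\zeta'/4$. So during the first $\tau$ of the sprint, (5) holds in the first case, and $|w\pm u|\ge\zeta'/4$ for both signs in the second.

*During this time $d\ge\ell_1$, for some $\ell_1>0$ depending only on $d_1$ and the parameters.* Up to the commitment, $d\ge c_0d_1$. If the claim failed, compactness applied to the committed turns would give a limit trajectory that starts with $d\ge c_0d_1$ and is exposed until capture. By Lemma 14(b) this capture is tangential. The conditions just listed, and the decisiveness of $H$ at the start, pass to the limit. This contradicts Lemma 15 in the first case and $|w\pm u|\ge\zeta'/4$ in the second.

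*For all small $d_1$, the sprint ends before time $\tau$.* Otherwise one hard turn would last $\tau/(N+1)$ with $d\le2d_1$. Let $d_1\to0$. By compactness P could then trace an arc of a unit circle, which is impossible because $k<1$.

If the sprint ends with $d<2d_1$, the state is safe. E then makes a slow run until $d=2d_1$, possibly forever. Lemma 13 gives $d\ge\ell_1^2$ during this run. Afterwards E drives straight until $d=d_1$ again.

Each cycle lasts at least $d_1/(M+1)$ and has boundedly many switches, so this is a switching strategy. Since $d_1$ may be chosen below any given $d(0)>0$, Theorem 6 is proved. ∎

## VII. Proof of Theorem 7

### A. Capture

Let $M>1$ and $k\ge1/M^2$. We use classical parallel navigation. P sets $v_p=Mv_e$. Since $v_e\ge b_0>0$, we may use the evader's arclength as time, and the speeds become $M$ and $1$.

P drives straight until $d$ is large, and then turns left at full rate. If $d$ is large enough, the direction of $Z$ changes by less than $\pi$ while $u$ turns through $4\pi$. The vector $Mu-w$ makes an acute angle with $u$, so at some instant it points along $Z$.

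Measure headings from this direction. From then on P maintains $M\sin\theta_p=\sin\theta_e$ with $\cos\theta_p>0$. Since $\cos\theta_p\ge|\cos\theta_e|$, this needs a turning rate of at most $1/M\le kM$. The direction of $Z$ stays fixed, and $\dot d=-|Mu-w|\le1-M$.

### B. Evasion

Let $M>1$ and $kM^2<1$. E drives at speed $1$, and P may use any speed in $[0,M]$. Taking $\alpha,\beta\in[-\pi,\pi]$, define
$$\mathcal G=\{d>0,\ |\beta|\le|\alpha|\}=\{d>0,\ Z\cdot(w-u)\ge0\}.$$

**Lemma 17.** From a state outside $\mathcal G$, one of the two hard turns reaches $\mathcal G$ within time $(|\beta|-|\alpha|)/(1-kM)$, unless capture occurs first.

*Proof.* By reflection assume $\beta>0$. Let E turn right, and follow $\alpha$ and $\beta$ continuously. The line of sight turns at the rate $\omega=(\sin\beta-v_p\sin\alpha)/d$, and
$$\dot\alpha=\dot\theta_p-\omega,\qquad\dot\beta=-1-\omega .$$
While $-\beta<\alpha<0$, we have $\omega\ge0$ and $\beta$ stays at most $\pi$. So $|\beta|-|\alpha|=\beta+\alpha$ decreases at rate at least $1-kM$.

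At the first instant with $\alpha\ge0$, we have $|\beta|-|\alpha|=\beta-\alpha$. The difference $\beta-\alpha$ always decreases at rate at least $1-kM$. When it vanishes, $u=w$ and the state is in $\mathcal G$. ∎

**Lemma 18.** There are $\tau,c_1>0$ such that, from any state of $\mathcal G$, one of the two hard turns gives $d(t)\ge c_1t^2$ on $[0,\tau]$, and $Z\cdot(w-u)\ge-2d(0)$ at time $\tau$.

*Proof.* After a rotation and possibly a reflection, $\theta_e(0)=-\theta_p(0)=\varphi_0\in[0,\pi/2]$ and $\operatorname{Im}Z(0)\ge0$. Let E turn left. Since $|\theta_p(t)+\varphi_0|\le kMt$, for $t\le1$ we have
$$\operatorname{Im}Z(t)\ge\sin\varphi_0\sin t+\cos\varphi_0\big(1-\cos t-\tfrac12kM^2t^2\big).$$
This is at least $c_1t^2$ on some interval $[0,\tau]$ with $\tau\le1$.

Put $W=Z+i(w-u)$. Then $W\cdot(w-u)=Z\cdot(w-u)$, and
$$W(\tau)=Z(0)-2\sin\varphi_0-\int_0^\tau(v_p-\dot\theta_p)\,u\,dt,\qquad v_p-\dot\theta_p\ge0 .$$
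The angles $\bar\theta=(\theta_e+\theta_p)/2$ and $\varphi=(\theta_e-\theta_p)/2$ increase at rates between $0$ and $1$. At time $\tau$ we have $w-u=2\sin\varphi(\tau)\,n$, where $n=ie^{i\bar\theta(\tau)}$ and $\sin\varphi(\tau)\ge0$. Moreover,
$$-\operatorname{Re}n=\sin\bar\theta(\tau)\ge0,\qquad -u(t)\cdot n=\sin\big(\bar\theta(\tau)-\bar\theta(t)+\varphi(t)\big)\ge0 .$$
Hence $W(\tau)\cdot n\ge-d(0)$, which proves the second claim. ∎

Put $d_2=c_1\tau^2$, and let $d_1\le d_2/4$ be small. We show that E can return to $\mathcal G\cap\{d\ge d_1\}$ indefinitely.

If $d_1\le d\le2d_1$, E applies Lemma 18. During the turn $d\ge\max(c_1t^2,\,d_1-(M+1)t)$, which has a positive lower bound. At its end $d\ge d_2$ and $\cos\beta\ge\cos\alpha-4d_1/d_2$. For small $d_1$, Lemma 17 then restores $\mathcal G$ before $d$ can fall to $d_2/2$.

If $d>2d_1$, E drives straight for a fixed time $t_0$ and then applies Lemma 17 if necessary. The angles have bounded rates while $d\ge d_1$. For small $t_0$, both steps therefore finish before $d$ can fall to $d_1$.

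Every cycle lasts at least $\min(\tau,t_0)$. From any sufficiently distant state, Lemma 17 provides the first entry into $\mathcal G\cap\{d\ge d_1\}$. Hence E wins. ∎

## VIII. Proofs of Theorems 9 and 10

**Proof of Theorem 9.** Let $u(0)=w(0)=1$ and $T_0=d(0)/(M-1)$. Straight flight at top speed prevents capture before $T_0$. If $k\ge1$, P captures by $T_0$ by driving to $E(0)$ and following the track.

Let $k<1$, and suppose there are strategies that guarantee capture by times $T_j\to T_0$. Against straight flight they satisfy
$$\int_0^{T_0}(M-v_p\cos\theta_p)\,dt\le(M-1)(T_j-T_0)\to0 .$$
By compactness, their trajectories converge to straight motion at speed $M$.

Fix a small $\tau\in(0,T_0)$. Let E fly straight until $T_0-\tau$ and then turn hard left, starting a slow run if the state becomes safe. By nonanticipation, the state at $T_0-\tau$ tends to the tail chase at distance $(M-1)\tau$. For large $j$, Lemma 13 shows that a slow run would survive beyond $T_j$. So the state stays exposed, and capture is tangential by Lemma 14(b). Both headings are small, so $\theta_p=\theta_e$ at capture.

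In the limit, capture occurs at a time $t\in(0,\tau]$ after the turn begins, with $\theta_p=t$. Since $v_p\ge|\dot\theta_p|/k$, integration over the turn gives
$$(M-1)\tau+\sin t=\int v_p\cos\theta_p\le Mt-\frac{t-\sin t}{k}.$$
Therefore $(M-1)(\tau-t)\le(1-1/k)(t-\sin t)<0$, a contradiction. ∎

**Proof of Theorem 10.** The stated conditions are $M>1$ and $kM>1$. Assume them, and choose $\varrho$ with
$$\varrho_0:=\max\big(1/M,\,1/(kM)\big)<\varrho<1 .$$
The convex hull of P's input set is the rectangle $|v_p|\le M$, $|\dot\theta_p|\le kM$. Any motion of E of duration $T$, replayed in time $\varrho_0T$, has inputs in this rectangle. By the relaxation theorem [15], P can approximate the replay uniformly. A Reeds–Shepp car can reach a given configuration in arbitrarily short time from all sufficiently close ones [12], [17]. So P can join the exact end configurations of E's motion in time $\varrho T$.

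In stage $0$, of some duration $T_0$, P drives to E's initial configuration. In stage $j\ge1$, of duration $\varrho^jT_0$, it drives to the configuration that E had at the start of that stage. By continuity the cars meet at time $T_0/(1-\varrho)$.

For necessity, the case $M\le1$ is as in Section III. Let $kM\le1$, and start with $w=iu$ and $d\ge1$. Divide time into steps of length $t_0=1/(8M+8)$. On each step E turns at P's average rate over the preceding step, and at rate zero on the first. This keeps $|\theta_e-\theta_p-\pi/2|\le3t_0$.

At the start of each step E also chooses $v_e=\pm1$ so that $v_eY\ge0$, where $Y=Z\cdot iu$. While $d\le1/4$,
$$v_e\dot Y=\sin(\theta_e-\theta_p)-v_e\dot\theta_p\,Z\cdot u\ge\tfrac12 .$$
So at time $t$ into any visit to $\{d\le1/4\}$, we have $d\ge\max\big(\tfrac14-(M+1)t,\ \tfrac12(t-t_0)\big)>0$. Hence P does not win. ∎

## IX. Conclusion

For forward-moving cars with instantaneous speed control, one question about the speed intervals selects the capture criterion. If the evader must keep moving and the pursuer can hold the speed ratio at $M$, lateral acceleration decides the game. Otherwise the evader forces a tangential approach, and the threshold is $k_*(M)$. In that case, up to the speed ratio $1+\sqrt2$, no strategy needs less agility than following the evader's track.

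We have not determined the time-optimal strategies for $k_*\le k<1$, where Theorem 9 excludes the tangent law. Bounded longitudinal acceleration, and games in which only one car can reverse, are also not covered.

## Appendix: Proof of Lemma 12

Here $M\ge s^2$, so (3) gives
$$\epsilon\le1-1/\sqrt2<0.293,\qquad \epsilon/m=1/M<0.1716,\qquad \Omega>3.82 .$$
The pursuer first circles the evader until it is behind it, and then turns in.

### A. The orbit

Let $q=-\epsilon(Z+iw)=\rho e^{i\phi}$. This is the scaled position of P relative to the centre of E's left turning circle. With $\nu=v_e-\dot\theta_e\in[0,2]$,
$$\dot q=mu-\epsilon\nu w,\qquad\dot\theta_e\le1-\nu .$$
Define $\chi$ by $\theta_p=\phi+\pi/2-\chi$, and put $f=\rho-1.4-\epsilon$. Then
$$|\dot f-m\sin\chi|\le\epsilon\nu,\qquad|\rho\dot\phi-m\cos\chi|\le\epsilon\nu .$$
The orbit law is
$$m\sin\chi=-\min(3f,\,2.1\epsilon),\qquad|\chi|<\pi/2. \tag{9}$$

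To establish (9), P drives straight until $\rho$ is large, which happens because $m>2\epsilon$. It then turns at rate $\Omega$ until $\chi$ has the required value. Under (9), $u$ is a Lipschitz function of $q$, and $\dot f\le-0.1\epsilon$ while $f\ge0.7\epsilon$. After a bounded time, therefore,
$$|f|\le0.7\epsilon,\qquad \tfrac{d}{dt}|f|\le-3|f|+\epsilon\nu ,$$
and these inequalities persist.

Throughout (9) we have $|\sin\chi|\le2.1\epsilon/m<0.3604$, which gives
$$|\chi|\le\min(0.369,\,1.5\epsilon),\qquad\cos\chi>0.932 .$$
The law is admissible, since
$$|\dot\theta_p|\le|\dot\phi|+|\dot\chi|\le\frac{m+2\epsilon}{1.4+0.3\epsilon}+\frac{3\cdot4.1\,\epsilon}{0.932\,m}<1.55+2.27<\Omega .$$

Let $\vartheta=\theta_e+\pi-\phi$. Once $|f|\le0.7\epsilon$, we have $1.4\le\rho\le1.9$ and $m\cos\chi\ge m-m\sin^2\chi\ge m-1.1|f|$. Hence
$$\frac{d}{dt}\big(\vartheta+|f|\big)\le\frac{1.4-\sqrt2+2.1|f|}{\rho}-3|f|-\nu\Big(1-\epsilon-\frac{\epsilon}{\rho}\Big)\le-0.007 .$$
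So $\vartheta\equiv34^\circ \pmod{360^\circ}$ within bounded time.

### B. The turn

Restart the clock at that instant, and choose coordinates with $F(0)=0$ and $\theta_e(0)=0$. Let $\rho$ and $\chi$ now denote their values at that instant. Then
$$G(0)=-\rho e^{-i34^\circ}+i\epsilon,\qquad 1.4+0.3\epsilon\le\rho\le1.4+1.7\epsilon .$$
P turns left at rate $\Omega$. Its heading is $-\psi$, where
$$\psi=\psi_0-\Omega t,\qquad\psi_0=124^\circ+\chi\in[102.8^\circ,145.2^\circ].$$
We have $\dot G=me^{-i\psi}+\kappa e^{i\theta_e}$ and $|\theta_e|\le t$. The radius $r=m/\Omega=m^2/(4+2\sqrt2-\epsilon)$ is convex in $\epsilon$. Its endpoint values give $r\le0.293+0.523\epsilon$ and $r<0.446$.

Put $A=G\cdot e^{-i150^\circ}$ and $B=\operatorname{Im}G$. Suppose that $\theta_g=-60^\circ$ and $A,B\ge1/2$ at time $t$. Then the following pieces form a trail:

1. a segment of length $(2B-1)/\sqrt3$;
2. a left arc of radius $1$ and angle $60^\circ$;
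3. a segment of length $(2A-1)/\sqrt3$, ending at the origin;
4. the path of $F$ on $[0,t]$.

Its length is at most
$$\Gamma(t)=t+\frac\pi3+\frac{2}{\sqrt3}(A+B-1).$$
It remains to find such a time with $\Gamma\le g_0$.

*The time.* We have
$$\dot A=m\sin(\psi-60^\circ)-\kappa\sin(60^\circ+\theta_e).$$
This is positive at $t=0$, and also while $\psi\ge105^\circ$. The angle $\psi$ reaches $75^\circ$ at a time
$$t'=(49^\circ+\chi)/\Omega\le\min(0.33,\ 0.224+0.393\epsilon).$$
At that time $\dot A\le1.708\cdot0.259-0.707\cdot0.657<0$. Let $t_1<t'$ be the first zero of $\dot A$. There $\dot G$ is a positive multiple of $e^{-i60^\circ}$, so $\theta_g(t_1)=-60^\circ$.

*The position.* First,
$$A(t_1)\ge A(0)=\rho\cos64^\circ-\epsilon/2\ge0.613-0.369\epsilon>\tfrac12 .$$
Next, $r|\sin\chi|\le2.1\epsilon/\Omega$, so
$$\begin{aligned}B(t_1)&\ge\epsilon+\rho\sin34^\circ-r\big(\cos75^\circ+\sin(34^\circ+\chi)\big)-\tfrac12t'^2\\&\ge(0.782+1.167\epsilon)-(0.240+0.429\epsilon+0.457\epsilon)-(0.026+0.111\epsilon)>\tfrac12 .\end{aligned}$$

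*The length.* Initially $A+B=\rho\cos4^\circ+\epsilon/2$, so $\Gamma(0)\le1.510+2.541\epsilon$. Also
$$\dot\Gamma=1-\frac2{\sqrt3}\big[m\cos(\psi-30^\circ)+\kappa\cos(\theta_e+30^\circ)\big].$$
For $75^\circ\le\psi\le105^\circ$ the bracket is at least $0.258m+0.657\kappa>0.9$, so $\dot\Gamma<0$.

If $\psi_0>105^\circ$, then $\psi$ reaches $105^\circ$ at a time $t''<t_1$ with $t''\le\min(0.19,\ 0.087+0.393\epsilon)$. Up to that time $\frac2{\sqrt3}\cos(\theta_e+30^\circ)\ge0.87$, and integration gives
$$\begin{aligned}\Gamma(t'')-\Gamma(0)&\le(1-0.87\kappa)t''+\frac{2r}{\sqrt3}\big(\sin75^\circ-\sin115.2^\circ\big)\\&\le(0.13+0.87\epsilon)(0.087+0.393\epsilon)+0.032 .\end{aligned}$$
In either case $\Gamma(t_1)\le1.554+2.67\epsilon+0.35\epsilon^2=g_0$. ∎
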